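# Skeg: A Complete Randomized Interactive Checker for Proof-Carrying BPF in Linear Time and Constant Kernel Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Keel, the verified in-kernel proof checker of Cai, Chang, and Nagarakatte, uses $O(B)$ time and $O(B)$ memory on an input of size $B$. It meets these bounds by rejecting when a budget or a fixed limit is exceeded, so its theorem does not promise to accept any valid certificate.

We give a checker, Skeg, that accepts *every* valid certificate in worst-case $O(B)$ time with $O(1)$ words of kernel memory. The untrusted loader supplies hints and answers four random challenges. For any fixed $c$, an invalid certificate is accepted with probability at most $B^{-c}$, with no cryptographic assumption. Some error is unavoidable: an error-free checker that reads the certificate once and accepts exactly the valid ones needs $\Omega(B)$ words. Without interaction, we obtain completeness in $O(B\log^4 B)$ time and $O(B\log B)$ memory with the same error.

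The main tool is a way to certify many inclusions between sets built by unions and deletions, without constructing the sets. The results hold on a word RAM with $\Theta(\log B)$-bit words, for a class of rule systems that covers the published description of Keel's rules. The proofs are not machine-checked.

## 1 Introduction

**Proof checking in the kernel.** When the Linux eBPF verifier fails to establish a safety condition, BCF [2] and Proof-Carrying BPF [3] let user space finish the argument. The verifier produces a formula $\varphi$ that describes a violation, and the loader supplies a refutation $\pi$. Keel [1] checks such refutations. Its total correctness theorem says that, for $B=|\pi|+|\varphi|$, its C code runs safely in $O(B)$ time and $O(B)$ memory and accepts only if $\varphi$ is unsatisfiable.

**Two gaps in the guarantee.** First, the theorem has no completeness clause. Keel's functional specification accepts certificates that its C code must reject, because normalizing their shared terms costs too much. Second, the kernel's memory use grows with a certificate whose size the adversary chooses.

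**Skeg and its guarantees.** We close both gaps while keeping linear time. Table 1 compares the results. In it, $c$ is any fixed constant, and the *breadth* of a certificate is the size of the largest normal form that it needs. *Static hints* are one string that can be prepared at compile time.

| Checker | Certificates guaranteed to be accepted | Time | Kernel memory (words) | Error | Help from the loader |
|---|---|---|---|---|---|
| Keel [1] | no guarantee | $O(B)$ | $O(B)$ | $0$ | none |
| **Theorem 3.1** | **all valid** | $O(B)$ | $O(1)$ | $B^{-c}$ | hints, four challenges |
| Theorem 3.2 | all valid | $O(B\log^4B)$ | $O(B\log B)$ | $B^{-c}$ | static hints |
| Theorem 3.3(1) | valid, breadth $\le s$ | $O(sB)$ | $O(sB)$ | $0$ | static hints |
| Theorem 3.3(2) | valid, breadth $\le s$ | $O(sB)$ | $O(1)$ | $B^{-c}$ | static hints |

*Table 1. Guarantees for an input of $B$ words.*

**Checking sets without building them.** The hard rule is normalization modulo associativity, commutativity, and idempotence. It compares the sets of leaves below two nodes of a term graph. We represent each set as the support of a vector computed by a linear circuit. The loader chooses the coefficients, and the checker verifies that nothing cancels. Membership then has logarithmic degree regardless of the depth of the graph (§5). The same method verifies resolution traces in time independent of clause width (Corollary 5.5).

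**Constant memory.** Once checking takes linear time, the known technique of offline memory checking [4, 5] moves the checker's tables to the loader (§6).

**Scope.** Our contribution is algorithmic. Keel comes with Lean proofs, C code, and measurements, and we provide none of these. Every version of Skeg needs a cooperating loader, and all but Theorem 3.3(1) allow a small soundness error. Section 7 shows what stands in the way of removing these two concessions.

## 2 Background and Motivation

We first isolate the properties of the certificate format that our proofs use.

**Terms and local procedures.** A *term* has a header of $O(1)$ words and at most 255 operands. The header gives the operator, the type, and any parameter, constant value, or variable name. Two terms are equal if they are equal as trees. Both $\varphi$ and the certificate store terms as directed acyclic graphs in topological order, and a variable is named by its position.

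A *local procedure* runs for $O(1)$ steps. It can read the header, operands, and attribute of a term, and it can test two terms for equality. It has no other access to their representation. The *attribute* of a term consists of $O(1)$ words and references to subterms. A fixed local procedure computes it from the header and operands. In particular, it records whether the term is well typed.

**Definition 2.1 (Normalizer).** A *normalizer* $\nu$ has a coefficient semiring, which is the Boolean semiring, $\mathbb N$, or $\mathbb Z/2^d$ with $1\le d\le255$. It maps a term $u$ to a vector with one coordinate for each term and one extra coordinate $*$. A local procedure either declares $u$ an atom, in which case $\nu(u)$ is the unit vector $e_u$, or returns coefficients such that
$$\nu(u)=\lambda_0e_*+\sum_i\lambda_i\,\nu(u_i), \tag{1}$$
where the $u_i$ are the operands of $u$. For the first two semirings, every $\lambda_i$ is $0$ or $1$.

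The three cases give sets, multisets, and affine forms.

**Definition 2.2 (Rule system and validity).** A *rule system* has finitely many normalizers and rules. A rule is a local procedure that receives $O(1)$ premises and parameters and either fails or returns a conclusion. It may also:

1. build a term from a header and operands, failing if the term is ill typed;
2. guess $O(1)$ words, and look up the term at a position of the certificate;
3. require an equation $\nu(u)=\nu(v)$.

The conclusion must not depend on the guesses.

A certificate is a pool of terms followed by a list of steps. It is *valid for $\varphi$* if the following conditions hold:

- The pool is well formed and well typed, and premises refer to earlier steps.
- There is exactly one `assume` step, whose formula is $\varphi$ up to renaming of variables.
- For some guesses, all rules succeed, all required equations hold, and the last conclusion is $\bot$.

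The system is *sound* if only unsatisfiable formulas have valid certificates.

**Keel's rules.** The rules described in [1, §2, §4, Appendices B and D] have this form.

- Arities and bit widths are at most 255. Thus the structural rules, `distinct_values`, the instances of the rewrite table, and the bit-blasting of one operator take a bounded number of operations.
- The value of a constant expression is an attribute. So are the presence of an absorbing element and the flattened operand list of a concatenation. That list has at most 255 entries, because each entry contributes a bit.
- Polynomial normalization compares affine forms modulo $2^d$.
- The remaining cases of `aci_norm` compare sets or multisets of operands. A neutral element is an empty sum in (1). A guess selects the case and, when a side collapses to one operand, that operand.

Keel's functional checker is proved sound in [1, §4]. We rely on the published description for this correspondence and have not derived it from the Lean sources. Our theorems hold for every system that satisfies Definition 2.2.

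**Breadth.** The *size* of a normal form is its number of nonzero coordinates, or the sum of its coordinates over $\mathbb N$. A valid certificate has *breadth at most $s$* if, for some successful guesses, every normal form met while unfolding the required equations by (1) has size at most $s$. Operands with coefficient zero are not unfolded.

**Motivation for Skeg.** Let $u_0=x_0$ and $u_i=u_{i-1}\wedge x_i$. The $n$ equations $(u_i\wedge x_0)=u_i$ are correct `aci_norm` steps and occupy $O(n)$ words, but their normal forms have total size $\Theta(n^2)$. Keel's C code rejects them for large $n$. In addition to its budgets, it limits walks to depth 32 and sorted normal forms to 1,024 entries [1, Appendix B]. The certificates that it accepts therefore have bounded breadth. Its functional specification has no such limits.

## 3 High-level Overview of Skeg

**Machine model.** We measure $B$ in words and use a RAM with word size $w=\Theta(\log B)$, where $2^w\ge B$. Arithmetic and drawing a random word cost one step. The checker knows the input sizes and has read-only access to $\varphi$. *Kernel memory* means all of its other storage.

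Fix a rule system and an integer $c\ge1$. Hidden constants may depend on both, and we pad inputs so that $B$ exceeds a suitable constant. Put
$$k=(c+3)w,\qquad K=\mathbb F_{2^k}=\mathbb F_2[y]/(f).$$
An error of $O(B^2/2^k)$ is then at most $B^{-c}$. The program contains $f$ and one $O(w)$-bit prime, which depend only on $w$ and $c$.

Multiplication in $K$ takes $O(1)$ steps after $O(B)$ preparation. To see this, split elements into $O(1)$ chunks of $\lceil(\log_2B)/4\rceil$ bits. Tabulate the products of two chunks modulo $f$ for each pair of chunk positions. There are $O(\sqrt B)$ entries, each computable in $O(k)$ steps.

**Threat model.** The checker exchanges words with the loader at one step per word. It reads the certificate once, in order, before it sends anything. Hints may be interleaved with the certificate. A dishonest loader has unlimited computing power and sees everything sent to it, but it cannot inspect kernel memory. Time bounds count the checker's steps and hold against every loader.

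A *challenge* consists of $O(1)$ words that are freshly sampled, using only $O(1)$ registers, and sent to the loader. A checker is *public* if it is deterministic apart from its challenges.

A checker is *complete* if a polynomial-time loader, given $\varphi$ and any valid certificate, makes it accept with probability 1. It has *error $\varepsilon$* if every loader that delivers an invalid certificate is accepted with probability at most $\varepsilon$.

**Theorem 3.1 (Total correctness with completeness).** *Every rule system has a complete checker with error $B^{-c}$ that sends four challenges, runs in $O(B)$ time, and uses $O(1)$ words of kernel memory. If the system is sound and $\varphi$ is satisfiable, every loader is accepted with probability at most $B^{-c}$.*

This checker needs no dynamic allocation and never writes to the caller's memory.

**Theorem 3.2 (Static hints).** *Every rule system has a complete checker with error $B^{-c}$ that sends nothing to the loader. It reads $O(B\log^3B)$ words of hints, runs in $O(B\log^4B)$ time, and uses $O(B\log B)$ words.*

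**Theorem 3.3 (Bounded breadth).** *For every rule system and every $s$ with $1\le s\le B$, there are two checkers that send nothing, run in $O(sB)$ time, and are complete for valid certificates of breadth at most $s$:*

1. *a deterministic checker with error $0$ that reads $O(B)$ words of hints and uses $O(sB)$ words;*
2. *a checker with error $B^{-c}$ that reads $O(sB)$ words of hints and uses $O(1)$ words.*

**The three layers.** The first layer replays the steps, collects the required equations, and checks those on multisets and affine forms (§4). The second checks the equations on sets (§5). These two layers are free to use ordinary memory. The third removes that memory from the kernel (§6).

## 4 Replaying a Certificate in Linear Time

**Replacing the hash table.** Hash collisions can exhaust a budget on a valid input. We avoid them by asking the loader for the final pool in advance.

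**Lemma 4.1 (Replay).** *There is a deterministic procedure with $O(B)$ time and memory that reads $\pi$ and $O(B)$ words of hints. It either rejects or produces a topologically ordered table of $N=O(B)$ distinct terms and $O(B)$ equations $\nu(u)=\nu(v)$ on them. If all these equations hold, then $\pi$ is valid. If $\pi$ is valid, hints computable in polynomial time make the procedure produce only true equations.*

*Proof.* The procedure first copies $\pi$. The hints list $N$ records, each with a header and the indices of earlier records as operands. They also list $N$ indices whose records are strictly increasing in lexicographic order. The procedure checks these conditions and the bound on $N$. It follows that all records are different.

Different indices then denote different terms. Otherwise, take two indices that denote the same term, of least height. Their corresponding operands are equal terms of smaller height and so have equal indices. The two records would be equal, a contradiction.

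The procedure computes attributes in table order and rejects any ill-typed entry. Term equality is now index equality. To build a term, it reads an index from the hints and compares that record with the requested header and operands. It builds the certificate's pool in this way and stores the index of each position. It then runs the rules, reading their guesses from the hints and recording their required equations. It also checks the conditions on premises, on the number of `assume` steps, and on the last conclusion.

To compare the assumed formula with $\varphi$, a backward pass marks the nodes below the root of $\varphi$. For each marked variable, the hints name a table variable of the same type. A flag on each table entry ensures that none is named twice. The procedure builds the other marked nodes and compares the image of the root with the assumed formula.

Each node and step costs $O(1)$. If the recorded equations hold, all conditions of Definition 2.2 have been verified. Conversely, a valid certificate involves $O(B)$ terms, which the loader can list and sort. Normal forms can be computed in polynomial time by (1). Each step has polynomially many guesses, and they do not affect later steps, so the loader can try them all. ∎

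**Fingerprints.** Equations on multisets and affine forms are linear, so they can be tested by random evaluation in the manner of Freivalds [17] and Karp and Rabin [18].

**Lemma 4.2 (Linear equations).** *The equations over $\mathbb N$ and $\mathbb Z/2^d$ can be tested in $O(B)$ time and memory with one challenge, which needs no reply. True equations always pass. A false equation passes with probability $O(Bk/2^k)$.*

*Proof.* Number the coordinates $0,\dots,N$. We evaluate a random homomorphism on every $\nu(u)$ in table order, using (1), and compare the two sides of each equation. Let $\delta\ne0$ be the difference between the sides of a false equation.

For $\mathbb Z/2^d$, draw $\theta\in K$. Map $e_i$ to the vector of the $k$ bits of $\theta^i$, viewed in $(\mathbb Z/2^d)^k$. With $2d+9$ bits per coordinate, such a vector occupies $O(1)$ words, and (1) takes $O(1)$ multiplications, additions, and masks. Let $2^e$, with $e<d$, be the largest power of two that divides all $\delta_i$. If $\delta$ maps to zero, then dividing by $2^e$ and reducing modulo 2 gives
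$$\sum_i(\delta_i/2^e)\,\theta^i=0\quad\text{in }K.$$
This polynomial in $\theta$ is nonzero, so the probability is at most $N/2^k$.

For $\mathbb N$, we use two standard facts [19]. The interval $[2^{k-1},2^k)$ contains $\Omega(2^k/k)$ primes. A round of the Miller–Rabin test accepts every prime and accepts a composite with probability at most $1/4$.

Draw a sufficiently large multiple of $k^2$ candidates from the interval. Let $p$ be the first that passes $k$ rounds, or $2$ if none does. This takes $O(1)$ registers and polylogarithmic time. Except with probability $O(2^{-k})$, the result is a prime in the interval, and all such primes are equally likely. Draw $\theta'\in[0,2^{k-1})$ and map $e_i$ to $(\theta')^i\bmod p$.

By (1), $|\delta_i|\le256^N$, so a nonzero $\delta_i$ has at most $8N$ prime divisors. The probability that $p$ is one of them is $O(Nk/2^k)$. For any other prime in the interval, $\sum_i\delta_ix^i$ has at most $N$ roots modulo $p$, and $\theta'$ is a root with probability at most $N/2^{k-1}$. The challenge is $(\theta,p,\theta')$. ∎

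## 5 Checking Sets Without Building Them

Linear fingerprints do not extend to sets: in a group, $x+x=x$ forces $x=0$. We treat sets through a slightly more general problem. Write $[n]=\{0,\dots,n-1\}$.

A *set program* of size $n$ defines at most $n$ subsets of $[n]$ by instructions
$$S_v=\emptyset,\qquad S_v=\{\ell\},\qquad S_v=S_a\cup S_b,\qquad S_v=S_a\setminus\{\ell\},$$
where $a,b<v$. It also makes at most $n$ assertions $S_a\subseteq S_b$. By (1), the Boolean equations of Lemma 4.1 translate in linear time into a set program of size $O(B)$, with two assertions per equation. We pad so that $n=\Theta(B)$.

**Theorem 5.1 (Set programs).** *The claim that all assertions of a set program hold has complete checkers with error $O(n^2/2^k)$ of both of the following kinds:*

1. *a public checker with four challenges and $O(n)$ time and memory;*
2. *a checker that sends nothing, reads $O(n\log^3n)$ words of hints, and uses $O(n\log^4n)$ time and $O(n\log n)$ memory.*

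### 5.1 From Sets to Supports

A *linear circuit* defines row vectors $X_v\in K^n$. Each row is $0$, a unit vector $e_\ell$, or $X_a+\gamma_vX_b$, with $a,b<v$ and a *weight* $\gamma_v\in K$. A *test* $(a,b)$ passes if $\operatorname{supp}X_a\subseteq\operatorname{supp}X_b$. The checker stores the circuit and never the rows.

**Lemma 5.2 (Certified absence of cancellation).** *A set program of size $n$ can be translated in $O(n)$ time into a linear circuit with $O(n)$ rows, some unspecified weights, and $O(n)$ tests. All assertions hold if and only if some choice of weights passes all tests. Such weights can be found in polynomial time.*

*Proof.* Start with the rows $e_\ell$, their partial sums up to the all-ones vector $\mathbf 1$, and the rows $\mathbf 1+e_\ell$. The last of these has support $[n]\setminus\{\ell\}$, because $K$ has characteristic 2. Translate the program as follows.

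| Set program | Row | Tests |
|---|---|---|
| $S_v=\emptyset$ | $X_v=0$ | none |
| $S_v=\{\ell\}$ | $X_v=e_\ell$ | none |
| $S_v=S_a\cup S_b$ | $X_v=X_a+\gamma_vX_b$ | $(a,v)$ and $(b,v)$ |
| $S_v=S_a\setminus\{\ell\}$ | $X_v=X_a+\gamma_ve_\ell$ | $\operatorname{supp}X_v\subseteq\operatorname{supp}(\mathbf 1+e_\ell)$ |
| assertion $S_a\subseteq S_b$ | none | $(a,b)$ |

Suppose that all tests pass. We show by induction that $\operatorname{supp}X_v=S_v$. At a union, $\operatorname{supp}X_v\subseteq S_a\cup S_b$ for every weight, and the two tests give the reverse inclusion. At a deletion, $X_v$ agrees with $X_a$ outside $\ell$, and the test gives $X_v[\ell]=0$. The remaining tests therefore imply the assertions.

Conversely, choose the weights in order so that $\operatorname{supp}X_v=S_v$. At a union, a coordinate with $X_b[\ell]=0$ is copied from $X_a$. A coordinate with $X_b[\ell]\ne0$ vanishes in $X_v$ for exactly one weight. So at most $n$ weights are bad, and one of any $n+1$ elements of $K$ works. At a deletion, take $\gamma_v=X_a[\ell]$. If the assertions hold, all tests now pass. ∎

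**Notation.** We pad the circuit with zero rows, zero columns, and trivial tests. From now on it has $n$ rows, $n$ columns, and $n$ tests $(a_i,b_i)$, where $n=\Theta(B)$ is a power of two. Both protocols rest on the identity
$$\prod_{j<k}x^{2^j}=x^{2^k-1}=\begin{cases}0&x=0,\\1&x\in K\setminus\{0\}.\end{cases} \tag{2}$$
Each of its $k$ factors is additive in $x$.

Let $\alpha_i\in K$ be the element whose coefficients are the binary digits of $i$. When $d$ is a power of two, $\{\alpha_i:i<d\}$ is an additive subgroup. Its Lagrange basis is therefore
$$L^d_i(x)=\Delta_d^{-1}\prod_{i'\in[d]\setminus\{i\}}(x-\alpha_{i'}),\qquad \Delta_d=\prod_{0<i'<d}\alpha_{i'}. \tag{3}$$
Prefix products, suffix products, and one inversion give all $d$ values at any point in $O(d+k)$ steps. A polynomial of degree less than $d$, given by its values on this subgroup, can be evaluated anywhere within the same bound.

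### 5.2 Linear Time with Four Challenges

**Lemma 5.3 (Interactive support tests).** *The claim that all tests of a weighted linear circuit pass has a complete public checker with four challenges, $O(n)$ time and memory, and error $O(n^2/2^k)$.*

*Proof.* Let $M$ be the $2n\times n$ matrix whose row $i$ is $X_{a_i}$ and whose row $n+i$ is $X_{b_i}$. For any vector $z$, running the circuit with $z_\ell$ in place of $e_\ell$ gives $Mz$ in $O(n)$ steps. By (2), all tests pass exactly when
$$E[i,\ell]=M[i,\ell]\Bigl(1+\prod_{j<k}M[n+i,\ell]^{2^j}\Bigr)$$
vanishes for all $i,\ell<n$.

*The polynomial.* Interpolating over all $n$ indices would give messages of length $kn$, so we use blocks. Let $\kappa$ be the least power of two with $\kappa\ge k$. Put $h=n/\kappa$ and $L_i=L^h_i$. For $p<2\kappa$ and $q,j<\kappa$, define
$$M_{p,q,j}(x,y)=\sum_{i,\ell<h}L_i(x)L_\ell(y)\,M[hp+i,\,hq+\ell]^{2^j}.$$
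For $\rho\in K$, define
$$P(x,y)=\Bigl(\sum_{i<h}\rho^iL_i(x)\Bigr)\Bigl(\sum_{\ell<h}\rho^{n\ell}L_\ell(y)\Bigr)\sum_{p,q<\kappa}\rho^{hp+nhq}M_{p,q,0}(x,y)\Bigl(1+\prod_{j<k}M_{\kappa+p,q,j}(x,y)\Bigr). \tag{4}$$
Its degree in each variable is at most $(k+2)(h-1)<2n$, and
$$\sum_{i,\ell<h}P(\alpha_i,\alpha_\ell)=\sum_{i,\ell<n}\rho^{\,i+n\ell}E[i,\ell]. \tag{5}$$

*Combining the evaluations.* A sum-check [6] reduces (5) to one value $P(r_1,r_2)$. That value involves many $M_{p,q,j}(r_1,r_2)$, whereas we can afford only $O(1)$ runs of the circuit. Define the four-linear form
$$\Phi(\xi,\eta,\xi',\eta')=\sum_{i,\ell<h}\ \sum_{p<2\kappa}\ \sum_{q<\kappa}\xi_i\,\eta_p\,\xi'_\ell\,\eta'_q\,M[hp+i,\,hq+\ell].$$
One run of the circuit and one inner product evaluate $\Phi$ in $O(n)$ steps.

Let $\sigma(x)=x^2$, an automorphism of $K$. Put $\xi^{(j)}=(\sigma^{-j}(L_i(r_1)))_{i<h}$ and $\xi'^{(j)}=(\sigma^{-j}(L_\ell(r_2)))_{\ell<h}$. Then
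$$M_{p,q,j}(r_1,r_2)=\sigma^j\bigl(\Phi(\xi^{(j)},e_p,\xi'^{(j)},e_q)\bigr). \tag{6}$$
Number the triples $(p,q,j)$ by $t<J=2\kappa^3$, and let $z_t$ be the corresponding argument of $\Phi$ in (6). Set
$$z(x)=\sum_{t<J}L^J_t(x)\,z_t,\qquad \Gamma(x)=\Phi(z(x)).$$
The polynomial $\Gamma$ has degree less than $4J$, and $\Gamma(\alpha_t)=\Phi(z_t)$.

*The protocol.* The loader sends polynomials by their values on the subgroups above. The polynomials $g_1,g_2$ have degree less than $2n$, and $g_3$ has degree less than $4J$. Each challenge is uniform in $K$.

1. Send $\rho$. Receive $g_1$, claimed to be $\sum_{\ell<h}P(x,\alpha_\ell)$. Check that $\sum_{i<h}g_1(\alpha_i)=0$.
2. Send $r_1$. Receive $g_2$, claimed to be $P(r_1,y)$. Check that $\sum_{\ell<h}g_2(\alpha_\ell)=g_1(r_1)$.
3. Send $r_2$. Receive $g_3$, claimed to be $\Gamma$. Evaluate (4) at $(r_1,r_2)$ with $\sigma^j(g_3(\alpha_t))$ in place of $M_{p,q,j}(r_1,r_2)$. Check that the result is $g_2(r_2)$.
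4. Send $r_3$. Check that $g_3(r_3)=\Phi(z(r_3))$.

*Completeness.* If $E=0$, the true polynomials pass every check by (5) and (6). The loader can compute them in polynomial time.

*Soundness.* If $E\ne0$, the right side of (5) is a nonzero polynomial in $\rho$ of degree less than $n^2$. Suppose that $\rho$ is not a root and that all checks pass.

Check 1 forces $g_1$ to be incorrect. Unless $r_1$ is one of the fewer than $2n$ points where it agrees with the true polynomial, check 2 forces $g_2$ to be incorrect. Unless $r_2$ is one of fewer than $2n$ points, we have $g_2(r_2)\ne P(r_1,r_2)$, and check 3 forces $g_3\ne\Gamma$. Check 4 then passes for fewer than $4J$ values of $r_3$. The error is at most $(n^2+4n+4J)/2^k$.

*Cost.* The messages have $O(n+J)$ elements. Summing and evaluating them costs $O(n+J)$ by (3). The evaluation in check 3 costs $O(h+Jk)$.

Since $\sigma^k$ is the identity, repeated squaring produces all vectors $\xi^{(j)}$ and $\xi'^{(j)}$ in $O(\kappa h)=O(n)$ steps. To find the first component of $z(r_3)$, add the coefficients $L^J_t(r_3)$ that share the same $j$, and then combine the $\kappa$ vectors $\xi^{(j)}$. This costs $O(J+\kappa h)$. The third component is computed in the same way, and the other two cost $O(J)$. One evaluation of $\Phi$ remains. Since $Jk=O(\log^4n)$, the total is $O(n)$. ∎

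### 5.3 Quasi-linear Time Without Challenges

A static hint cannot depend on a challenge $\rho$. If we simply add the tests over $K$, an even number of failures can cancel. We therefore count failures modulo a power of two that exceeds $n$.

**Lemma 5.4 (Static support tests).** *The claim that all tests of a weighted linear circuit pass has a complete checker that sends nothing and has error $O(nk\log n/2^k)$. It reads $O(n\log^3n)$ words of hints and uses $O(n\log^4n)$ time and $O(n\log n)$ memory.*

*Proof.* Let $m=1+\log_2n$ and $A=(\mathbb Z/2^m)[y]/(f)$, where $f$ is read with coefficients $0$ and $1$. Then $A/2A=K$. For $\gamma\in K$, let $\widehat\gamma\in A$ be its lift with coefficients $0$ and $1$.

Since $2$ is nilpotent, every element with nonzero residue is a unit. In particular, the difference of two distinct lifts is a unit. Repeated use of the factor theorem gives the following fact.

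$(\dagger)$ A polynomial over $A$ that vanishes at distinct lifts $\widehat\gamma_1,\dots,\widehat\gamma_t$ is divisible by $\prod_i(x-\widehat\gamma_i)$. If it is nonzero, its degree is at least $t$.

*Lifting the circuit.* Let $\Lambda_\ell(x)$ be $\prod_{\ell'\ne\ell}(x-\widehat\alpha_{\ell'})$, with $\ell'$ ranging over $[n]$, multiplied by the lift of $\Delta_n^{-1}$. Modulo 2 it is $L^n_\ell$. For $j<k$, define $Y_{v,j}\in A[x]$ by following the circuit. The row $0$ gives $0$, the row $e_\ell$ gives $\Lambda_\ell$, and the row $X_a+\gamma_vX_b$ gives
$$Y_{v,j}=Y_{a,j}+\widehat{\gamma_v^{2^j}}\;Y_{b,j}.$$
These polynomials have degree less than $n$. Squaring is an automorphism of $K$, so induction gives $Y_{v,j}(\widehat\alpha_\ell)\equiv X_v[\ell]^{2^j}\pmod{2A}$.

Put $H_v=\prod_{j<k}Y_{v,j}$. By (2), the residue of $H_v(\widehat\alpha_\ell)$ is $1$ if $\ell\in\operatorname{supp}X_v$ and $0$ otherwise.

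*Counting failures.* We use a modulus-amplifying polynomial [12, 13]:
$$\Psi(z)=\sum_{i=m}^{2m-1}\binom{2m-1}{i}z^i(1-z)^{2m-1-i}.$$
It is divisible by $z^m$. By the binomial theorem, $1-\Psi(z)$ is divisible by $(1-z)^m$. Hence $\Psi$ is exactly $0$ on $2A$ and exactly $1$ on $1+2A$. Define
$$F=\sum_{i<n}\Psi\bigl(H_{a_i}(1-H_{b_i})\bigr),\qquad Z=\prod_{\ell<n}(x-\widehat\alpha_\ell).$$
Then $\deg F<4mkn$, and $F(\widehat\alpha_\ell)$ is the number of tests that fail at coordinate $\ell$. This number is at most $n<2^m$, so it vanishes in $A$ only when it is zero. By $(\dagger)$, all tests pass if and only if $Z$ divides $F$.

*The checker.* The hint is the coefficient list of a polynomial $G$ of degree less than $4mkn$. The checker privately draws $r\in K$ and accepts if $F(\widehat r)=Z(\widehat r)G(\widehat r)$. If all tests pass, the loader sends $F/Z$, which it can compute in polynomial time. Otherwise $F-ZG$ is nonzero and has degree less than $5mkn$. By $(\dagger)$, the error is at most $5mkn/2^k$.

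*Cost.* An element of $A$ occupies $O(k)$ words, and a schoolbook multiplication takes $O(k^2)$ steps. All $\Lambda_\ell(\widehat r)$ and $Z(\widehat r)$ take $O(n)$ ring operations. The values $H_v(\widehat r)$ take $k$ passes over the circuit, with one running product per row. Applying $\Psi$ takes $O(mn)$ ring operations. Horner's rule evaluates $G$ as it arrives, in $O(mkn)$ ring operations. Thus the hint has $O(mk^2n)$ words, the time is $O(mk^3n)$, and the memory is $O(kn)$. ∎

*Proof of Theorem 5.1.* The loader first sends the weights of Lemma 5.2. If an assertion is false, some test fails for every choice of weights. Apply Lemma 5.3 or Lemma 5.4. ∎

**Clauses of unbounded width.** Deletions let us also check resolution without the format's limit of 255 operands. A *resolution trace* gives two earlier clauses and a pivot for each step. It does not list the resolvents.

**Corollary 5.5 (Resolution traces).** *Let $n$ be the size of a CNF formula plus the number of steps in a resolution trace. The claim that the trace is a refutation can be checked within either set of bounds in Theorem 5.1, whatever the widths of its clauses.*

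*Proof.* Take the literals as the universe and build the input clauses by unions. For a step with premises $C_a,C_b$ and pivot $x$, assert $\{x\}\subseteq C_a$ and $\{\neg x\}\subseteq C_b$. Define its resolvent as $(C_a\setminus\{x\})\cup(C_b\setminus\{\neg x\})$. Finally, assert that the last clause is contained in $\emptyset$. This set program has size $O(n)$. ∎

## 6 Time and Memory Bounds with Offline Memory Checking

The next lemma is the technique of Blum et al. [4], used as in Cormode, Mitzenmacher, and Thaler [5]. We give a proof to show that it adds no challenges.

**Lemma 6.1 (Memory held by the loader).** *Let $V$ be a public checker with error $\varepsilon$ that begins by copying the certificate. Suppose that it takes at most $T=O(B^2)$ steps and uses addresses below $T$, where $T$ is known in advance. Then $V$ can be simulated in $O(T)$ time and $O(1)$ words, with the same challenges, the same completeness, and error at most $\varepsilon+2T/2^k$.*

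*Proof.* The simulator keeps the registers of $V$. It rejects after $T$ simulated steps, on an out-of-range access, or on an undefined operation. We describe it using two multisets $R$ and $W$ of triples (address, value, time).

Initially $W$ contains $(a,0,0)$ for each address $a$. When $V$ accesses $a$ at time $t\ge1$, the loader supplies a value $v$ and a time $t'$. The simulator checks that $0\le t'<t$, adds $(a,v,t')$ to $R$, and performs the instruction. It then adds $(a,v',t)$ to $W$, where $v'$ is the new value of the cell, or $v$ for a read. At the end, the loader supplies one more value and time for each address, and these triples join $R$.

An honest loader reports the latest triple written at each address, so $R=W$. Since $V$ is public, the loader can predict all accesses up to the next challenge. The simulator therefore never needs to send an address.

Conversely, suppose that $R=W$. The triples written at one address have distinct times $0=t_0<t_1<\dots<t_e$. The triple supplied at time $t_i$ is one of them and has a time below $t_i$. Each is supplied exactly once. By induction on $i$, it is the triple written at time $t_{i-1}$. Thus every value given to $V$ was correct.

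The simulator does not store $R$ or $W$. It encodes triples injectively as integers below a fixed $O(w)$-bit prime $Q>2^k$, rejecting any triple that is out of range. It draws a secret $r\in[0,2^k)$ and maintains
$$\prod_{z\in R}(r-z)\bmod Q\qquad\text{and}\qquad\prod_{z\in W}(r-z)\bmod Q.$$
It accepts if $V$ accepts and the products agree.

Nothing that the loader sees before the verdict depends on $r$, so $R$ and $W$ are independent of $r$. If $R\ne W$, the products are distinct polynomials in $r$ of degree at most $2T$, and they agree with probability at most $2T/2^k$. An accepting run with $R=W$ is an accepting run of $V$ against the loader that forwards the same certificate and messages and stops at the first incorrect memory value. For an invalid certificate, such runs have probability at most $\varepsilon$. ∎

*Proof of Theorem 3.1.* Run Lemma 4.1, form the set program, and read its weights. Then apply Lemmas 4.2 and 5.3, sending the challenge of Lemma 4.2 together with $\rho$. This is a complete public checker with four challenges and $O(B)$ time and memory.

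If the certificate is invalid and the replay does not reject, some recorded equation is false. That equation is fixed before the first challenge, so the checker accepts with probability $O(B^2/2^k)$. Lemma 6.1 reduces the memory to $O(1)$ words and keeps the time $O(B)$. The total error is $O(B^2/2^k)\le B^{-c}$. Finally, a satisfiable formula has no valid certificate in a sound system. ∎

*Proof of Theorem 3.2.* Combine Lemma 4.1, Lemma 4.2, and Theorem 5.1(2). The random choices of Lemma 4.2 need no reply, so the checker keeps them private. ∎

*Proof of Theorem 3.3.* After Lemma 4.1, a backward pass marks the normal forms needed to unfold the recorded equations. A forward pass computes each one once, as a sorted list of indices and coefficients, and rejects if its size exceeds $s$. Each use of (1) merges at most 256 lists in $O(s)$ time. Each equation is then checked in $O(s)$ time. This proves (1). The checker is public and has no challenges, so Lemma 6.1 gives (2). ∎

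## 7 Limits of Error-Free Checking

**Memory.** Keel refines its specification: the certificate that it read is valid whenever it accepts. A complete checker with this property and no error needs linear memory.

**Proposition 7.1.** *Suppose that the system contains the usual `refl`, `trans`, and `assume` rules. Every complete checker with error $0$ in the model of §3 uses $\Omega(B)$ words, whatever its time and number of challenges.*

*Proof.* For functions $g,g':[n]\to[n]$, define a certificate $\pi_{g,g'}$ for $\varphi=\bot$. Its pool lists $\bot$ and Boolean variables $x_i$, then the terms $u_i=x_i\wedge x_{g(i)}$, and then the terms $v_i=x_i\wedge x_{g'(i)}$. For each $i$, its steps derive $u_i=u_i$ and $v_i=v_i$ and apply `trans` to them. The last step assumes $\bot$. The certificate has $\Theta(n)$ words and is valid exactly when $g=g'$.

For each $g$, choose an accepting run on $\pi_{g,g}$. Record the checker's state just after it reads the terms $u_i$. If $g\ne g'$ gave the same state, we could join the first part of one run to the second part of the other. A loader sending those words would have $\pi_{g,g'}$ accepted with positive probability. There are therefore at least $n^n$ states, which need $n\log_2n$ bits, or $\Omega(B)$ words. ∎

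This bound concerns the validity of the certificate. It says nothing about a checker that only has to be right about the unsatisfiability of $\varphi$.

**Time.** The next reduction applies to that weaker kind of checker as well. It uses the depth-two construction of Find et al. [16].

**Proposition 7.2.** *Given two lists of $n$ vectors in $\{0,1\}^d$, one can construct in $O(nd)$ time a formula $\varphi$ and a certificate $\pi$ in Keel's rules with the following properties. If no pair from the two lists is orthogonal, then $\pi$ is valid. Otherwise $\varphi$ is satisfiable.*

*Proof.* Discard the coordinates on which the whole second list vanishes. If a vector of the first list is now zero, output $\varphi=\top$. Otherwise, take a variable $x_b$ for each vector $b$ of the second list. Using binary conjunctions, build
$$U=\bigwedge_bx_b,\qquad C_j=\bigwedge_{b:\,b_j=1}x_b,\qquad W_a=\bigwedge_{j:\,a_j=1}C_j$$
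for each vector $a$ of the first list. Let $\psi_a$ be the equation $(W_a\wedge W_a)=(U\wedge U)$, and let $\varphi=\neg\bigwedge_a\psi_a$. The certificate derives each $\psi_a$ by `aci_norm`, joins them by `and_intro`, assumes $\varphi$, and applies `contra`.

The variable $x_b$ is missing from $W_a$ exactly when $a$ and $b$ are orthogonal. If none is missing, every step is correct. If one is missing, making only that variable false satisfies $\varphi$. ∎

Thus a complete, logically sound checker with time $O(B^{2-\varepsilon})$ and no help would solve Orthogonal Vectors in time $O((nd)^{2-\varepsilon})$. One with help but no error would give a nondeterministic algorithm of that speed for the absence of an orthogonal pair. We know of neither algorithm. We present this only as a reduction, and we do not appeal to the exponential time hypotheses, whose refutation was announced in 2026 [26].

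## 8 Related Work

**In-kernel and streaming checkers.** Keel [1] is the closest work. We take the certificate format and the soundness of its rules from it, and we add completeness and constant kernel memory at the costs stated in §1. Szeider [24] streams LRAT certificates into Lean while retaining the live clauses.

**Streaming verification.** Simulating a RAM with few words and an untrusted helper is known [4, 5], and Lemmas 4.2 and 6.1 use standard methods. That simulation preserves running time, so with explicit normal forms it still leaves a quadratic worst case. The general protocols of Goldwasser, Kalai, and Rothblum [7] and their streaming versions [8, 9] handle reachability with polylogarithmically many rounds, polylogarithmic space, and quasi-linear time. Theorem 3.1 uses four challenges, $O(1)$ words, and linear time. Lemma 5.3 borrows the sum-check and the merging of claims along a curve from [6, 7]. Dumas et al. [25] give linear-time interactive certificates for determinants and minimal polynomials of sparse matrices.

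**Non-interactive proofs.** Lemma 5.4 follows the interpolation scheme of Williams [10], who certifies many evaluations of a low-degree arithmetic circuit and obtains near-linear proofs for Orthogonal Vectors. The direct arithmetization of a set program can have degree exponential in its depth. Williams and Xi [11] remove depth restrictions for small-space computations. Evaluating a set program one element at a time takes quadratic time and linear space, where their bound gives no saving. We know of no earlier near-linear Merlin–Arthur protocol for set programs of arbitrary depth. These include the equivalence problem for the OR-circuits studied in [16].

**Algebraic reachability.** King and Sagert [14] represent reachability in an acyclic graph by path counts modulo a random prime. Choosing coefficients greedily along such a graph is familiar from network coding [15]. Modulus amplification comes from Toda [12] and Beigel and Tarui [13]. Our addition is to let an untrusted party choose the coefficients and to express the absence of cancellation by the same support tests as the claims themselves.

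**Probabilistic checking of refutations.** ZKUNSAT [20] and TinyLRAT [21] use cryptography to obtain zero knowledge and succinctness, respectively, which Skeg does not offer. Their encodings process the literals of the clauses involved in each step. Czerner et al. give an interactive protocol for Davis–Putnam resolution [22] and a multi-prover protocol for resolution refutations [23]. Corollary 5.5 has a single prover and unconditional soundness, but its checker reads the whole trace.

## 9 Conclusion

A linear bound on checking time does not require rejecting valid certificates. With four challenges and an inverse-polynomial soundness error, every valid certificate of a rule system can be checked in linear time and a constant number of kernel words. With static hints alone, quasi-linear time suffices.

Two questions remain. The first is whether static hints can give linear time and constant memory for all certificates. The second is whether the loader's polynomial cost can be made small enough for practice.

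## 10 AI Use

This paper was written by an AI system, Claude. Its proofs have not been checked by a proof assistant, and the checkers have not been implemented.
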